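# Chaotic Desynchronization for Wireless Sensor Networks: Universality Analysis of Synchronous M-DWARF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which long-term behaviours the topology of a network can impose on the desynchronization algorithm M-DWARF. We use the synchronous difference equations of its stability analysis, with the published force and the published gain. We start by showing that force absorption creates one-way links in an undirected network. Then, we assemble these links into an analog computer and bound the eigenvalues of its Jacobian. Finally, we prove that every $C^1$ vector field pointing into a smooth compact region is reproduced on an attracting invariant manifold of some network of maximum degree 98, up to time discretization and an arbitrarily small $C^1$ error. In particular, M-DWARF can have a chaotic attractor with an open set of initial phases in its basin. The networks are very large, and the motion is slow and of small amplitude.

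## I. The Attractor Problem for M-DWARF (the Multi-Hop Desynchronization Algorithm)

Choochaisri, Apicharttrisorn and Intanagonwiwat [2] model their algorithm M-DWARF [1] by difference equations in which all nodes update together, once per period. They analyse the star and conjecture that other topologies are locally stable too. We ask a different question: *if M-DWARF does not settle on a schedule, what can it settle on?* Theorem IV.3 shows that the graph alone can program essentially any smooth dynamics.

Realizing prescribed vector fields on invariant manifolds is a method used by Poláčik [3] for parabolic equations, and by Vakulenko and Radulescu [4] for gene networks with adjustable real parameters. Nijholt, Pereira, Queiroz and Turaev [5] obtain chaos on a center manifold of a diffusively coupled network by choosing its coupling matrix. We follow this method, but M-DWARF leaves nothing to adjust. Its graph is undirected and unweighted, nodes two hops apart must perceive each other, and the force and gain are prescribed.

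Each theorem below, except the standard Theorem IV.1, is stated at the end of the derivation that proves it.

### A. Definition

A *network* is a finite simple undirected graph. Node $i$ *perceives* the other nodes within two hops, and $n_i-1$ is their number. We rescale the period $T$ to 99, so that phases $x_i$ lie in $\mathbb R/99\mathbb Z$. A *state* is a vector of phases modulo a common rotation. A prime on a state variable denotes its value in the next period. The map $\Phi$ of M-DWARF is

$$x_i'=x_i+\kappa_iF_i(x),\qquad \kappa_i=99^2K_i/T. \tag{1}$$

The published gain is $K(n)=0.038597\,n^{-1.874}\,T$. We call the gains *admissible* in two cases:

1. Each node counts its own neighbors, so that $K_i=K(n_i)$.
2. All nodes use one value $0<K\le 10^{-5}T$.

The second case includes the choice $K=K(n)$ of [2] for every network with $n\ge99$ nodes. In both cases,

$$\kappa_i\le 0.1\ \text{ if } n_i\ge 99,\qquad \kappa_i\le 7\ \text{ if } n_i\ge 9. \tag{2}$$

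### B. Force Component

A perceived node is *ahead of* or *behind* node $i$ according to the open half circle that contains it. This is the rule of [1]. In [2] the sides are indexed by rank, which agrees with it for equally spaced phases.

Let $f_1\ge\dots\ge f_k$ be the reciprocal distances to the perceived nodes on one side. The closest, resistance and absorption components of [2] add up to

$$f_1+(f_1+\dots+f_{k-1})-(f_2+\dots+f_k)=2f_1-f_k .$$

Write $a_i^\pm$ and $b_i^\pm$ for the smallest and largest distances ahead $(+)$ and behind $(-)$. Then

$$F_i=\Big(\frac2{a_i^-}-\frac1{b_i^-}\Big)-\Big(\frac2{a_i^+}-\frac1{b_i^+}\Big), \tag{3}$$

where an empty side contributes zero. We say that $i$ *reads* the nodes that attain these four distances. A state is *regular* if each of the distances is attained once and no perceived pair has equal or opposite phases. The map $\Phi$ is analytic near every regular state.

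Equation (3) has two consequences. First, the farthest node acts with the opposite sign. For example, put node $j$ of an 8-node ring at phase $99\cdot 3j/8$. This is an equilibrium in which the closest nodes are $j\pm2$ and the farthest are $j\pm1$, at distance $b=297/8$. The perturbation $(-1)^j$ has eigenvalue $1+4\kappa/b^2>1$. So the conjecture of [2], read as a claim about all equilibria, fails for every gain. However, an unstable equilibrium says nothing about attractors.

Second, a node strictly between the closest and the farthest has no effect. Hence $i$ can read $j$ while $j$ does not read $i$. This resembles the dead zones of Ashwin, Bick and Poignard [6], who obtain directed effective graphs by designing a coupling function. Here the dead zone of each node is set by the topology.

## II. Circuit Analysis of M-DWARF (the One-Way Links)

We begin with ideal circuits. Then, we show that every circuit is implemented by a network of bounded degree.

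### A. Definition

A *gate* $v$ has a rest phase $p_v$ and a *type* $(a_v,b_v)\in(10,11)\times(47,48)$. It has two *near sockets* at $p_v\pm a_v$ and two *far sockets* at $p_v\pm b_v$. Its *window* is the set of phases whose distance from $p_v$ lies in $(a_v,b_v)$.

A *circuit* is a finite set of gates in which every socket is filled. The occupant is either an *anchor*, whose phase does not move, or another gate whose rest phase is the position of the socket. In the second case the two gates are *linked*. We require:

- **(C1)** If $w$ fills a near socket of $v$, then $a_w<a_v$. If it fills a far socket, then $b_w>b_v$.
- **(C2)** Each gate fills at most two sockets.

By (C1), if $w$ fills a socket of $v$, then $v$ lies in the window of $w$.

Let $u_v=x_v-p_v$. Let $u_1,\dots,u_4$ be the deviations of the four occupants from their sockets. The force on a gate of type $(a,b)$ is defined as

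$$F_v=\frac2{a+u_v-u_1}-\frac1{b+u_v-u_2}-\frac2{a+u_3-u_v}+\frac1{b+u_4-u_v}. \tag{4}$$

Anchors have deviation zero unless we say otherwise.

### B. Ground Network

Take a prime $M>100$ and a number $\delta=99p/M\in(0.98,0.99)$ with $p$ an integer. The *ground* has two parts.

*Ring:* Its nodes are $j\in\mathbb Z/M\mathbb Z$. Node $j$ is adjacent to $j\pm1$ and $j\pm25$, and rests at phase $j\delta$.

*Stars:* Each ring node $j$ is a leaf of its own star of 99 nodes, which rest at the phases $j\delta+k$ for $0\le k\le98$. The center, or *hub*, is the node with $k=12$.

Ring node $j$ perceives the ring nodes at offsets $\pm1,\pm2,\pm24,\pm25,\pm26,\pm50$. It also perceives its own star, and four other hubs at distances $|12\pm\delta|$ and $|12\pm25\delta|$, which lie in $(1,49)$. Since $\delta<1$ and $49<50\delta<49.5$, it reads exactly $j\pm1$ and $j\pm50$.

Every other node reads the members of its own star at distances 1 and 49. It ignores any further node at a distance in $(1,49)$. All forces vanish at rest by symmetry.

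### C. Attaching the Gates

We attach the gates to leaves called *ports*. Each port is a leaf with $k=11$ or $k=13$, and different ports belong to different stars. Thus the hub of a port is one unit ahead of it or behind it, as we choose. We first select a target phase for each port.

*Anchors:* For each anchor of $v$, we join $v$ to a port at that socket, with its hub in the window of $v$. Two sockets of one gate are at distance $2a$, $b-a$, $99-a-b$ or $99-2b$. All these numbers lie in $(1,49)$.

*Links:* For each linked pair $v,w$ in turn, we join both gates to a port at a phase $t$, with its hub at $t+1$. We require $t$ and $t+1$ to lie in both windows. For one gate, the allowed $t$ have measure $2(b-a-1)>70$. For both gates, they therefore have measure greater than $140-99=41$.

We also require $t$ to be at a distance in $(1,49)$ from all earlier ports of $v$ and $w$. By (C2) there are at most ten such ports, and each excludes measure 3. Hence $t$ exists.

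The new edges add exactly the following perceptions.

- A gate perceives its ports, their hubs and its linked gates. Four of these fill its sockets, and the others lie in its window.
- A hub perceives the gates of its port. A port perceives its gates and their other ports. All these distances lie in $(1,49)$.

These finitely many strict inequalities survive small displacements of the gates and ports, with a margin independent of $M$. The phases $j\delta$ run through all multiples of $99/M$. Therefore, for large $M$, distinct stars supply ports as close as we wish to any given targets.

Hubs have degree 98, and all other nodes have degree at most 6. Ring nodes perceive 114 nodes, and all other nodes perceive fewer.

### D. The Bound of Eigenvalues

Consider a cycle with phase spacing $s$ in which node $j$ reads $j\pm1$ and $j\pm k$. For a perturbation $e$, the linearized force is $-Le$, where $L$ is symmetric and

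$$e^{\mathsf T}Le=\frac2{s^2}\sum_j(e_{j+1}-e_j)^2-\frac1{k^2s^2}\sum_j(e_{j+k}-e_j)^2 .$$

By the Cauchy–Schwarz inequality, the second sum is at most $k^2$ times the first. Hence

$$s^{-2}\sum_j(e_{j+1}-e_j)^2\le e^{\mathsf T}Le\le 8s^{-2}|e|^2. \tag{5}$$

The Jacobian of the ground is block triangular. Each diagonal block has the form $I-\mathcal KL$, where $\mathcal K$ is the diagonal matrix of gains, and is similar to $I-\mathcal K^{1/2}L\mathcal K^{1/2}$. By (2), these gains are at most 0.1.

The ring block has $(s,k)=(\delta,50)$. By (5), its eigenvalues lie in $(0,1]$, and the eigenvalue 1 is simple. A star block has $(s,k)=(1,49)$, with the row and column of the ring node deleted. The remaining matrix $L$ is positive definite, so the eigenvalues of the block lie in $(0,1)$.

The single eigenvalue 1 is the common rotation. Modulo rotation, the ground map is therefore a contraction near rest in a suitable norm. We have proved the following.

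**Theorem II.1 (Implementation).** *For every circuit there is $c>0$ with the following property. Prescribe anchor deviations in $(-c,c)$ and any positive tolerance. Then there is a connected network of maximum degree 98, consisting of the gates and a ground, in which each node perceives at most 114 others. Whenever all $|u_v|<c$ and the ground is sufficiently near rest:*

1. *The state is regular.*
2. *Ground nodes read only ground nodes. For all admissible gains, the ground contracts to rest modulo rotation.*
3. *Each gate feels the force (4). Its anchors are ground nodes whose rest deviations are within the tolerance of the prescribed ones.*

*A gate with $k$ anchors and $l$ links has $n_v=1+2k+3l\ge9$.*

## III. Response Analysis of M-DWARF (the Analog Components)

We now build the parts of an analog computer in the spirit of Shannon [7]. The main difficulty is that every single link weakens a signal.

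### A. Linear Approximation

With the anchors at deviation zero, expanding (4) gives

$$F_v=\lambda_v\Big(-u_v+\sum_w g_{vw}u_w+N_v(u)\Big),\qquad \lambda_v=\frac4{a_v^2}-\frac2{b_v^2}, \tag{6}$$

where $N_v(u)=O(|u|^2)$ is analytic. The *weight* $g_{vw}$ is $\alpha_v$ if $w$ fills a near socket of $v$, and $-\beta_v$ if it fills a far socket, where

$$\beta_v=\frac{a_v^2}{4b_v^2-2a_v^2}\in(0.011,\,0.015),\qquad \alpha_v=\tfrac12+\beta_v .$$

Since $0<\lambda_v<0.04$, Equation (2) gives $0<\kappa_v\lambda_v<1$.

A gate is *standard* if it has rest phase 0 and type $(10.5,47.5)$. A *module* is an acyclic circuit with designated inputs and outputs. An input is a standard gate whose sockets are disregarded and whose deviation is prescribed. It is read exactly once. An output is a standard gate that no gate of the module reads. We may identify an output with up to two inputs without violating (C1) or (C2).

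Solving $F_v=0$ gate by gate expresses the outputs as an analytic function of small inputs. We call this function the *response*. Responses compose when modules are connected.

By (6), the linear coefficient of an input is the sum of the weights of all paths from that input to the output. Here the weight of a path is the product of the weights of its links. A module with one input and one output is *coherent* if all these path weights have the same sign.

### B. Linear Components

*Wire:* Start at a gate with $b=47.5$, and choose a target type $(a,47.5)$. A *step* adds two gates. The first has type $(a^*,b^*)$, with $a^*<a$ and $b^*<47.5$, and holds the starting gate in a far socket. The second has the target type and holds the first in a near socket. All other sockets hold anchors.

A step obeys (C1) and moves the rest phase by $\pm b^*\pm a$, with signs of our choice. Its weight lies in $(-1/100,-1/200)$. A *wire* is a sequence of steps. Each $b^*$ is free in an interval of length $1/2$. Therefore a wire with any given number $k\ge200$ of steps can end at any prescribed phase.

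*Amplifier:* Fix an integer $r$ and put $a_k=10.5+k/(4r)$. Layer 0 is one standard gate. For $1\le k\le r$, layer $k$ has one gate of type $(a_k,47.5)$ for each distinct real number

$$s=\pm a_1\pm\dots\pm a_k .$$

This gate rests at $s$ modulo 99. Its near sockets hold the gates $s\pm a_k$ of layer $k-1$, when they exist. All other sockets hold anchors.

Every gate of layer $k-1$ is read exactly twice. So the sum of the linear coefficients over a layer grows by the factor $2\alpha>1.02$ from each layer to the next.

A number $s$ in layer $r$ is determined by the two integers $\sum_j\pm1$ and $\sum_j\pm j$. Hence this layer has at most $(r+1)^3$ gates, and one of them has coefficient at least $1.02^r/(r+1)^3$.

We join an input to layer 0, and this gate to an output, by wires of 200 steps. Their weights are at least $200^{-200}$, independently of $r$. For large $r$ we obtain a coherent module with coefficient greater than 1.

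*Scalar:* The coefficients of coherent modules are closed under multiplication. Varying one $a^*$ in a wire of 200 steps changes its weight but no rest phase. This gives an interval of coefficients in $(0,1)$, and the powers of this interval cover all sufficiently small positive numbers. The amplifier then gives all positive numbers, and a wire of 201 steps changes the sign. Therefore every nonzero real number is the coefficient of a coherent module.

*Adder:* Fill the near sockets of a standard gate with gates of type $(10.25,47.5)$, and its far sockets with anchors. Feed each of the two gates from its own input through a scalar module and a wire. With suitable scalars, the response is

$$\Sigma(z_1,z_2)=z_1+z_2+O(|z|^2),$$

and all paths from the inputs to the output have positive weight.

Binary trees of modules with coefficient 1 copy an input, to first order, as often as needed. Hence every linear map is the linear part of a response. An unused input feeds a module whose output is ignored, and a zero output is a gate with four anchors.

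### C. Quadratic Component

Suppose a gate holds a signal $s$ in its far socket ahead, and anchors elsewhere. The quadratic part of (4) is $s(s-2u_v)/b^3$, so the response is

$$-\beta s+\frac{1+2\beta}{\lambda b^3}\,s^2+O(s^3).$$

If the signal is in the far socket behind, the quadratic term changes sign.

Consider two wires from a standard gate to a standard gate. Both have two steps, and all steps use the same types. Their successive displacements are

$$(+b^*,+10.5,-b^*,-10.5)\qquad\text{and}\qquad(-b^*,+10.5,+b^*,-10.5).$$

Their responses $\phi_1,\phi_2$ have the same linear part. For a composition $\phi$ of maps $\psi_1,\psi_2,\dots$ fixing 0, applied in this order,

$$\frac{\phi''(0)}{\phi'(0)}=\sum_k\frac{\psi_k''(0)}{\psi_k'(0)}\prod_{j<k}\psi_j'(0).$$

The near links contribute equally to the two wires. The far links contribute opposite nonzero multiples of $1-g$, where $g<0$ is the weight of one step. Hence $\phi_1''(0)\ne\phi_2''(0)$.

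Take a response $\Sigma_-$ with linear part $z_1-z_2$. The functions

$$\Sigma_-(\phi_1(s),\phi_1(s))\qquad\text{and}\qquad\Sigma_-(\phi_2(s),\phi_1(s))$$

have no linear term, and their quadratic terms differ. So at least one has a nonzero quadratic term. After a copying module at the input and a scalar module at the output, we obtain the response $s^2+O(s^3)$.

Every quadratic form is a linear combination of squares of linear forms. Second-order errors made before squaring affect only third-order terms. Therefore every homogeneous quadratic map $Q$ occurs in a response $Q(z)+O(|z|^3)$.

### D. Memory Component

Replace the second input of the adder by an anchor. The response is $\phi(z)=z+c_2z^2+O(z^3)$ for some $c_2$. Reflecting all rest phases keeps the weights and gives the response

$$\phi^*(z)=-\phi(-z)=z-c_2z^2+O(z^3).$$

In $H=\phi^*\circ\Sigma$, the two quadratic terms in the first variable cancel. We have proved the following.

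**Theorem III.1 (Components).**

1. *For every homogeneous quadratic map $Q$, some module has response $Q(z)+O(|z|^3)$.*
2. *Some module has a response $H$ with $H(z,0)=z+O(z^3)$ and $\partial_2H(0,0)=1$, and all paths from its first input to its output have positive weight.*

## IV. Universality Analysis of M-DWARF (the Closed Loop)

We first realize a polynomial vector field $q$ of degree at most two on $\mathbb R^m$. Then, we reduce the general case to this one.

### A. Linear Approximation

Let $Q=(0,Q_1,\dots,Q_m)$ be the homogeneous quadratic map of $z=(z_0,\dots,z_m)$ with $Q(1,\xi)=(0,q(\xi))$. Take one module for $(Q_1,\dots,Q_m)$ and $m$ copies of $H$. Call the outputs of these copies $s_1,\dots,s_m$. We connect them as follows.

- Gate $s_i$ is the first input of its own copy of $H$, and also the input $z_i$ of the quadratic module.
- Output $i$ of the quadratic module feeds the second input of copy $i$, through a wire of weight $\mu>0$. Long wires make $\mu$ as small as we wish.
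- The input $z_0$ is replaced by an anchor with a small deviation $\eta>0$.

We implement this circuit by Theorem II.1, with tolerance $\eta^3$. We will choose $\mu$ first and $\eta$ second. Until the last step of Section IV-D, the ground is at rest.

Every admissible gain vector on the gates is $\sigma\bar\kappa$, where $0<\sigma\le1$ and $\bar\kappa$ is one of two vectors. These come from $K_v=K(n_v)$ and from $K_v=10^{-5}T$. By the formula for $n_v$, all copies of $H$ have the same entries of $\bar\kappa$. The entries on these copies and on the quadratic module do not depend on $\mu$ or $\eta$. We fix $\bar\kappa$ and keep the estimates uniform in $\sigma$. Then one choice of $\mu$ and $\eta$ serves all admissible gains.

Put $\theta_v=\bar\kappa_v\lambda_v\in(0,1)$. For bookkeeping, we treat the displaced anchor as a coordinate $s_0$ that reads itself with weight 1, with $\theta_{s_0}=1$ and $N_{s_0}=0$. Let

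$$\Theta=\operatorname{diag}(\theta_v),\qquad \Pi u=(u_{s_0},\dots,u_{s_m}).$$

Write the weight matrix as $A_0+A_1\Pi$, where $A_1$ consists of the columns of $s_0,\dots,s_m$. Every cycle passes through some $s_i$, so $A_0$ is strictly triangular in a suitable order. Apart from an error $O(\sigma\eta^3)$ in $C^1$, caused by the tolerance, the gates obey

$$u'=u+\sigma(J-I)u+\sigma\Theta N(u),\qquad J=I+\Theta(A_0+A_1\Pi-I). \tag{7}$$

Define

$$E=(I-A_0)^{-1}A_1,\qquad \Lambda=\Pi(I-A_0)^{-1}\Theta^{-1},$$

and let $N_2$ be the quadratic part of $N$. Cut each $s_i$ into an input and an output. By Theorem III.1, the resulting acyclic circuit has response $z+\mu Q(z)+O(|z|^3)$. Solving (6) to first order, and then to second order, gives

$$\Pi E=I,\qquad \Lambda\Theta N_2(Ez)=\mu Q(z). \tag{8}$$

The first identity implies $JE=E$ and $\Lambda J=\Lambda$.

### B. Finding Eigenvalues

For complex $\zeta$ with $|\zeta|\ge1$, put

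$$Z(\zeta)=\Pi\big(I+(\zeta-1)\Theta^{-1}-A_0\big)^{-1}A_1 .$$

Since $A_0$ is strictly triangular, Sylvester's determinant identity gives

$$\det(\zeta I-J)=\det\big(I-Z(\zeta)\big)\prod_v(\zeta-1+\theta_v). \tag{9}$$

The entry $Z_{ik}$ is a sum over the paths from $s_k$ to $s_i$ in the cut circuit. Each path weight is multiplied by

$$t_v(\zeta)=\frac{\theta_v}{\zeta-1+\theta_v}$$

for every gate $v$ that the path enters. For $v\ne s_0$ and $|\zeta|\ge1$, we have $|t_v(\zeta)|\le1$, with equality only at $\zeta=1$. Separating the paths that stay within a copy of $H$, we write

$$Z=\operatorname{diag}(1/\zeta,\ell,\dots,\ell)+Y .$$

The paths counted by $\ell$ have positive weights with sum 1. Hence $\ell(1)=1$ and $|\ell(\zeta)|<1$ elsewhere on $|\zeta|\ge1$. Also $\ell(\infty)=0$, and $\tau=-\ell'(1)$ is positive.

The matrix $Y$ counts the paths through the quadratic module, and its row 0 vanishes. Each entry is a product of two factors. The wire gives a factor of modulus at most $\mu$. The other factor is a bounded rational function independent of $\mu$. It vanishes at $\zeta=1$, because the quadratic module has no linear part.

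This zero cancels the simple zero of $1-\ell$. Therefore

$$I-Z=\operatorname{diag}(1-1/\zeta,\,1-\ell,\dots,1-\ell)\,(I-X), \tag{10}$$

where $X=Y/(1-\ell)$ is holomorphic and satisfies $\|X\|\le C\mu$ on $|\zeta|\ge1$. The constant $C$ is independent of $\mu$.

Take $C\mu<1/2$. By (9) and (10), $J$ has the eigenvalue 1 with algebraic multiplicity $m+1$, and all other eigenvalues lie strictly inside the unit circle. Differentiating at $\zeta=1$ gives

$$\Lambda E=-Z'(1)=\operatorname{diag}(1,\tau,\dots,\tau)\,\big(I-X(1)\big). \tag{11}$$

This matrix is invertible, so $\ker\Lambda$ is a $J$-invariant complement to the range of $E$. In a suitable norm on $\ker\Lambda$, the restriction of $J$ has norm at most $1-\gamma_0$ for some $\gamma_0\in(0,1)$. The restriction of $(1-\sigma)I+\sigma J$ then has norm at most $1-\sigma\gamma_0$.

### C. Quadratic Vector Fields

We use the following form of the attracting invariant manifold theorem [8], [9]. We include the usual graph transform proof, because the constants must be uniform as the gain tends to zero.

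**Theorem IV.1 (Invariant Graph).** *Let $0<\gamma\le1$ and $0<\vartheta\le1/10$. On a product of finite-dimensional normed spaces, consider*

$$y'=y+f(y,\omega),\qquad \omega'=A\omega+g(y,\omega),\qquad \|A\|\le1-\gamma .$$

*Suppose that $f,g$ are $C^1$, and that $g,f_y,f_\omega,g_y,g_\omega$ are everywhere bounded in norm by $\vartheta\gamma$. Then there is a $C^1$ function $W$ with $|W|\le\vartheta$, $\|DW\|\le3\vartheta$ and*

$$|\omega'-W(y')|\le(1-\gamma/2)\,|\omega-W(y)| .$$

*Proof.* Put $k=1.3\,\vartheta\gamma$. Let $|W|\le\vartheta$ and $\operatorname{Lip}W\le3\vartheta$. The map $y\mapsto y+f(y,W(y))$ is invertible, and its inverse has Lipschitz constant at most $1/(1-k)$. So the image of the graph of $W$ is the graph of a function $\Gamma W$, with

$$|\Gamma W|\le\vartheta,\qquad \operatorname{Lip}\Gamma W\le\frac{3\vartheta(1-\gamma)+k}{1-k}\le3\vartheta .$$

Comparing the images of $(y,\omega)$ and $(y,W(y))$ gives

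$$|\omega'-\Gamma W(y')|\le(1-\gamma+k)\,|\omega-W(y)| .$$

Hence $\Gamma$ is a contraction in the supremum norm, and its fixed point satisfies the required inequality.

The iterates $W_t=\Gamma^t0$ are $C^1$. Their slopes are transformed by

$$P\mapsto\big(g_y+(A+g_\omega)P\big)(I+f_y+f_\omega P)^{-1}.$$

This map preserves the ball $\|P\|\le3\vartheta$ and contracts it by the factor $\rho=(1-\gamma+k)/(1-k)<1$. Thus $DW_t(y)$ is within $\rho^j$ of the result of applying the last $j$ slope maps to 0. For fixed $j$, the base points of these maps converge locally uniformly in $y$ as $t\to\infty$. So $DW_t$ converges locally uniformly, and $W$ is $C^1$. ∎

In (7), substitute $u=\eta(Ez+\omega)$ with $\omega\in\ker\Lambda$. Row 0 of $\Lambda$ selects the coordinate $s_0$, so $u_{s_0}=\eta$ means $z=(1,\xi)$. We obtain

$$
\begin{aligned}
z'&=z+\sigma\eta\big[(\Lambda E)^{-1}\Lambda\Theta N_2(Ez+\omega)+O(\eta)\big],\\
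\omega'&=\big((1-\sigma)I+\sigma J\big)\omega+\sigma\,O(\eta).
\end{aligned}
$$

These estimates hold in $C^1$ on bounded sets, with constants that may depend on $\mu$. For small $\eta$, any fixed bounded set lies in the region $|u_v|<c$ of Theorem II.1.

Fix a closed ball $\mathcal D\subset\mathbb R^m$. Multiply the terms containing $\eta$ by a smooth compactly supported cutoff equal to 1 on $\mathcal D\times\{|\omega|\le1\}$. Theorem IV.1 applies with $\gamma=\sigma\gamma_0$ and $\vartheta=O(\eta)$. It gives a graph $\omega=W_1(\xi)$ with $\|W_1\|_{C^1}=O(\eta)$. By (8) and (11), the motion on this graph over $\mathcal D$ is

$$z'=z+h_1\big[(I-X(1))^{-1}Q(z)+O(\eta)\big],\qquad h_1=\sigma\eta\mu/\tau .$$

Since $\|X(1)\|\le C\mu$, choosing first $\mu$ and then $\eta$ small proves the following.

**Theorem IV.2 (Quadratic Fields).** *Given $q$, $\mathcal D$ and $\varepsilon_1>0$, the network can be chosen so that the following holds for all admissible gains, with the ground at rest. On $\mathcal D\times\{|\omega|\le1\}$, each period multiplies $|\omega-W_1(\xi)|$ by at most $1-\sigma\gamma_0/2$. On the graph of $W_1$ over $\mathcal D$,*

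$$\xi'=\xi+h_1\hat q(\xi),\qquad 0<h_1<\varepsilon_1,\qquad \|\hat q-q\|_{C^1(\mathcal D)}<\varepsilon_1 .$$

### D. General Vector Fields

Let $B\subset\mathbb R^d$ be the closure of a bounded open set with smooth boundary. Let $V$ be a $C^1$ vector field on $\mathbb R^d$ that points strictly inward on $\partial B$. After an arbitrarily small change in $C^1(B)$, we may assume that $V$ is a polynomial,

$$V(y)=\sum_{|k|\le D}c_ky^k,\qquad D\ge2,$$

where $k$ is a multi-index.

*1) Reduction to degree two.* We let fast variables track the monomials, a device familiar from chemical kinetics. Take variables $\xi_k$ for $1\le|k|\le D$, with $\xi_{e_i}=y_i$ listed first, and put $\xi_0=1$. For each $k$ with $|k|\ge2$, choose $i=i(k)$ with $k_i>0$. For a small $\nu>0$, define $q$ by

$$\dot y=\nu^D\sum_kc_k\xi_k,\qquad \dot\xi_k=y_i\,\xi_{k-e_i}-\xi_k\quad(|k|\ge2).$$

Introduce coordinates $(y,r)=\chi(\xi)$ by $\xi_k=y^k+\nu^{D+1-|k|}r_k$ for $|k|\ge2$, and set $r_k=0$ for $|k|\le1$. Then

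$$
\begin{aligned}
\dot y&=\nu^D\big(V(y)+O(\nu)\big),\\
\dot r_k&=-r_k+\nu y_ir_{k-e_i}-\nu^{|k|-1}\,\nabla y^k\cdot\big(V(y)+O(\nu)\big)=-r_k+O(\nu).
\end{aligned}
$$

Fix $R$ with $B\subset\{|y|<R\}$. These estimates hold in $C^1$ on $\Omega=\{|y|\le2R,\ |r|\le2\}$.

*2) The invariant manifold.* Apply Theorem IV.2 to $q$, with $\mathcal D\supset\chi^{-1}(\Omega)$. On the graph of $W_1$,

$$\chi(\xi')-\chi(\xi)=h_1\int_0^1D\chi\big(\xi+th_1\hat q(\xi)\big)\,\hat q(\xi)\,dt .$$

If $\varepsilon_1$ is small enough in terms of $\nu$, the integral is within $\nu^{D+1}$ of $D\chi\,q$ in $C^1(\Omega)$. Hence

$$y'=y+h_1\nu^D\big(V(y)+O(\nu)\big),\qquad r'=(1-h_1)r+h_1O(\nu).$$

Use a cutoff supported in $\Omega$ and equal to 1 for $|y|\le R$, $|r|\le1$. Theorem IV.1 applies with $\gamma=h_1$ and $\vartheta=O(\nu)$, and gives a graph $r=W_2(y)$. The motion on it is

$$\varphi(y)=y+h\tilde V(y),\qquad h=h_1\nu^D,\qquad \|\tilde V-V\|_{C^1(B)}=O(\nu).$$

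For small $\nu$ and $h$, the inward condition implies $\varphi(B)\subset\operatorname{int}B$.

Let $\iota(y)$ be the state with $r=W_2(y)$, $\omega=W_1(\xi)$ and the ground at rest. Then $\iota$ is a $C^1$ embedding, and $\Phi\circ\iota=\iota\circ\varphi$ on $B$. Since $\Pi E=I$, this state has $u_{s_i}/\eta=y_i+O(\eta)$ for $1\le i\le d$.

*3) Attraction in the whole network.* We now let the ground move. Measure all phases from ring node 0, and let $e$ be the deviation of the ground. Using the norm in which the ground contracts, put

$$d_1=|e|,\qquad d_2=|\omega-W_1(\xi)|,\qquad d_3=|r-W_2(y)| .$$

The map $\Phi$ is Lipschitz near $\iota(B)$. Together with the three contraction estimates, this gives constants $\rho<1$ and $C$ such that, near $\iota(B)$,

$$d_1'\le\rho d_1,\qquad d_2'\le\rho d_2+Cd_1,\qquad d_3'\le\rho d_3+C(d_1+d_2),$$

$$|y'-\varphi(y)|\le C(d_1+d_2+d_3).$$

For large $P$, the quantity $\Delta=P^2d_1+Pd_2+d_3$ satisfies $\Delta'\le\frac{1+\rho}2\Delta$. Let $U$ be the open set where $\Delta$ and $\operatorname{dist}(y,B)$ are both below a small constant. Since $\varphi(B)$ is a compact subset of $\operatorname{int}B$, every point of $U$ has $y'\in B$. Hence $\Phi(U)\subset U$, and $\Delta$ decays exponentially along every orbit in $U$. This proves the main result.

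**Theorem IV.3 (Universality).** *Let $B\subset\mathbb R^d$ be the closure of a bounded open set with smooth boundary. Let $V$ be a $C^1$ vector field on $\mathbb R^d$ that points strictly inward on $\partial B$, and let $\varepsilon>0$. Then there is a connected network of maximum degree 98, in which each node perceives at most 114 others, with the following property.*

*For every admissible choice of gains, there are a number $h\in(0,\varepsilon)$, a vector field $\tilde V$ with $\|\tilde V-V\|_{C^1(B)}<\varepsilon$, a $C^1$ embedding $\iota$ of $B$ into the state space, and an open set $U\supset\iota(B)$ of regular states, such that:*

1. *The map $\varphi=\mathrm{id}+h\tilde V$ sends $B$ into its interior, and the synchronous M-DWARF map satisfies $\Phi\circ\iota=\iota\circ\varphi$.*
2. *$\Phi(U)\subset U$, and every orbit in $U$ approaches $\iota(B)$ exponentially fast.*
3. *There are nodes $o,s_1,\dots,s_d$ and a number $\eta>0$ such that every state $\iota(y)$ satisfies $\big|(x_{s_i}-x_o)/\eta-y_i\big|<\varepsilon$ for $1\le i\le d$.*

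### E. Non-Convergence and Chaos

*1) Non-convergence.* Take $V(y)=(1-|y|^2)y+(-y_2,y_1)$ on the planar annulus $1/2\le|y|\le2$. For small $\varepsilon$, the field $\tilde V$ has no zero. A convergent orbit in $U$ would converge to a fixed point in $\iota(B)$. Therefore no orbit in $U$ converges.

*2) Chaos.* Take a smooth field $V$ with a uniformly hyperbolic attractor whose unstable direction is one-dimensional. The suspension of Plykin's attractor is an example [10], [11]. Choose a thin trapping region $B$ with smooth boundary, and a continuous field of narrow cones around the unstable direction. For some $t_0$, the time-$t_0$ map sends the cones strictly into themselves and stretches their vectors by more than 3.

By Gronwall's inequality, $\psi=\varphi^{\lceil t_0/h\rceil}$ is within $O(\varepsilon)$ of this map in $C^1(B)$. For small $\varepsilon$, it preserves the cones and stretches their vectors by at least 2. So every orbit in $\iota(B)$ has a positive upper Lyapunov exponent.

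Choose $l>0$ so that every arc tangent to the cones, of length at most $l$, has its endpoints at least half its length apart. Fix one such arc, and put $C=\max_B\|D\psi\|$. Take a subarc of length at least $2^{-t}l$. At some time $j\le t$, its image under $\psi^j$ has length in $[l/C,\,l]$, so its endpoints are then at least $l/(2C)$ apart.

Thus there are on the order of $2^t$ separated orbit segments of length $t$, and $\psi$ has topological entropy at least $\log2$. The set $\bigcap_t\Phi^t(\iota(B))$ carries this entropy and contains the limit set of every orbit in $U$. We conclude the following.

**Corollary IV.4.** *There are connected networks of maximum degree 98 on which synchronous M-DWARF has, respectively, the following behaviours for every admissible choice of gains:*

1. *For a nonempty open set of initial states, the phase differences do not converge.*
2. *A nonempty open set of initial states is attracted to a compact invariant set of positive topological entropy, on which every orbit has a positive upper Lyapunov exponent.*

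*Along all these orbits, no two nodes within two hops ever have equal or opposite phases.*

The same network works for every common gain $0<K\le10^{-5}T$, so reducing the step size does not remove the chaos. Its cause is force absorption. Without absorption, the Jacobian at a regular state is $I-\mathcal KL$, where $L$ is a symmetric Laplacian with positive weights. When the gains are small compared with the squared phase gaps, this matrix expands no vector in the norm $|\mathcal K^{-1/2}\cdot|$.

These results concern the synchronous model and an open set of initial states. We do not claim them for random initial phases, for unit-disk graphs, or for an implementation with message delays and finite clock resolution. Within the model, they show that no stability guarantee for all topologies can follow from a small gain and degrees bounded by 98.
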